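# ON THE CONVERGENCE OF FREELY ORDERED RELAXATION METHODS FOR CONVEX EXTREMUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A relaxation method minimizes a function of $n$ variables by correcting, at the $k$-th step, only the coordinates of a group $g_k$. If the Hessian is positive definite and the steps are suitably controlled, the method converges as soon as every coordinate is corrected infinitely often. This is the theorem of Křížek [8] on freely ordered relaxation, which continues work of Ostrowski [12] and Schechter [13]. We ask which orderings remain admissible when the function is merely convex.

For such functions, convergence of the iterates is known for cyclic or almost cyclic orderings under a structural assumption [9] or under the Kurdyka–Łojasiewicz inequality [1], [4], and for independent random orderings [5]. The error in the function values is $O(1/k)$ for cyclic and almost cyclic orderings [2], [7]. On the other hand, a smooth convex function need not satisfy that inequality, and exact alternating minimization need not converge [3]. We know of no published condition on the ordering that is both necessary and sufficient.

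We consider convex functions which have a Lipschitz gradient and a minimizer, and steps which give the uniform decrease (2.2). Let $N(l)$ be the number of complete rounds of all coordinates among the first $l$ steps. The results are the following.

- For a block method in which some block has at least two coordinates, the ordering guarantees convergence of the iterates **if and only if** $\liminf N(l)/l>0$ (Theorem 8.1). Thus a block may be neglected, again and again, for half of the elapsed time. Yet it is not enough to use all blocks with equal frequency.
- For every ordering, the same condition is necessary and sufficient for a guaranteed $O(1/k)$ error in the function values (Theorem 8.2).
- When no two coordinates are tied together, the criterion for convergence can be strictly weaker. We determine it for $n\le3$, and for every $n$ if the group changes boundedly often in a round (Theorem 8.3). For the remaining orderings we obtain a necessary condition and a sufficient one.

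Section 3 uses two ideas from the theory of self-contracted curves: measuring length in fixed directions [10], [6], and induction on the dimension [14]. The hypothesis of Lemma 3.2 is modelled on the descent conditions of [1]. Sliding along slightly tilted flat sides of level sets, used in section 6, is the mechanism of the example in [3].

## 2. NOTATIONS AND DEFINITIONS

Let $n\ge2$, and let $E^n$ be the Euclidean space with scalar product $(u\mid v)$. Put $Z=\{1,\dots,n\}$ and $Z_j=Z\setminus\{j\}$. For $g\subset Z$, the projection $P_g$ keeps the coordinates in $g$ and annuls the others. An interval $[k,l)$ of indices consists of the integers $k\le t<l$.

Let $\mathcal F$ be the class of convex differentiable functions $f$ on $E^n$ which attain their minimum and whose gradient $r(x)$ has a Lipschitz constant $L$. We write $\operatorname{lev}(a)=\{x:f(x)\le a\}$. By [11, Theorem 2.1.5],

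$$\|r(u)-r(v)\|^2\le 2L\,\big(f(u)-f(v)-(r(v)\mid u-v)\big).\tag{2.1}$$

An *ordering* is a sequence $\{g_k\}_{k=0}^\infty$ of nonempty subsets of $Z$ in which every index occurs infinitely often. A sequence $\{x_k\}$, with $r_k=r(x_k)$, is a *relaxation sequence* for $f$ and this ordering if $x_{k+1}-x_k$ vanishes outside $g_k$ and, for some $\beta>0$ and all $k$,

$$f(x_k)-f(x_{k+1})\ge\beta\max\big(\|x_{k+1}-x_k\|^2,\ \|P_{g_k}r_k\|^2\big).\tag{2.2}$$

The ordering is *convergent* if, for every $f\in\mathcal F$, every relaxation sequence converges to a minimizer of $f$.

**Remark 2.1.** Let $r_k'$ be the subvector of $r_k$ belonging to $g_k$, and let $\|I-Q_k'\|\le q<1$. The correction $-L^{-1}Q_k'r_k'$ lowers $f$ by at least $(1-q^2)\|r_k'\|^2/(2L)$, so it satisfies (2.2). Hence underrelaxation, overrelaxation and matrix relaxation factors are admitted. The steps of [8, Lemma 3.3] also satisfy (2.2), provided that $\inf\beta_k>0$ there and the eigenvalues of the Hessian blocks stay in a compact subset of $(0,\infty)$.

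For nonempty $S\subset Z$, an interval $J$ of indices is an *$S$-round* if $S\subset\bigcup_{t\in J}g_t$. A $Z$-round is called a *round*. A *run* is an interval on which $g_t$ is constant. We use three counting functions:

- $N_S(k,l)$ is the largest number of disjoint $S$-rounds in $[k,l)$;
- $N(l)=N^{(\infty)}(l)=N_Z(0,l)$;
- $N^{(s)}(l)$ is the largest number of disjoint rounds in $[0,l)$ which consist of at most $s$ runs each.

For $s=1,2,\dots,\infty$, the ordering satisfies *condition* $(C_s)$ if there is an integer $C$ such that

$$l-k\le C\big(N_{Z_j}(k,l)+N^{(s)}(l)+1\big)\qquad\text{for all } j\in Z,\ 0\le k\le l.\tag{2.3}$$

This condition becomes weaker as $s$ grows. The ordering is *dense* if $\liminf N(l)/l>0$.

**Lemma 2.1.** *For a dense ordering there is a finite $s$ such that $l\le s\,(N^{(s)}(l)+1)$ for all $l$. In particular, $(C_s)$ holds.*

Proof. Take an integer $C$ with $l\le C(N(l)+1)$ for all $l$, and put $s=2C$. At most $l/s$ disjoint rounds in $[0,l)$ are longer than $s$. Hence $N^{(s)}(l)+1\ge l/C-l/s=l/s$. ∎

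## 3. LEMMAS ON THE LENGTH

**Lemma 3.1.** *Let $0<c\le1$ and $u_0,\dots,u_m\in E^n$. For $0\le p<m$, let $\sigma_p\ge\|u_{p+1}-u_p\|$, and let $\varphi_p$ be an affine function with gradient $v_p$, $\|v_p\|\le1$, such that*

$$\varphi_p(u_p)\ge c\sigma_p,\qquad \varphi_p(u_q)\le0\quad\text{for } q>p .$$

*Then $\sum\sigma_p\le\Gamma\max_p\varphi_p(u_0)$, where $\Gamma$ depends only on $n$ and $c$.*

Proof. Put $\sigma(a,b)=\sum_{a\le p<b}\sigma_p$, $\Lambda=\sigma(0,m)$ and $\varphi^*=\max_p\varphi_p(u_0)\ge0$. We prove the following by induction on $d$. There are $\eta_d>0$ and $\Gamma_d\ge1$, depending only on $d$ and $c$, such that $\Lambda\le\Gamma_d\varphi^*$ whenever all $v_p$ lie within $\eta_d$ of a $d$-dimensional linear subspace $V$. The case $d=n$ is the lemma.

For $d=0$ take $\eta_0=c/2$. Then $c\sigma_p\le\varphi_p(u_p)-\varphi_p(u_{p+1})\le c\sigma_p/2$, so $\Lambda=0$.

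Let $d\ge1$. The number $\eta_d\le\eta_{d-1}/2$ will be fixed at the end. Call an interval of indices *flat* if its vectors $v_p$ lie within $\eta_{d-1}$ of some $(d-1)$-dimensional subspace. Going from left to right, cut $[0,m)$ into shortest nonflat pieces, followed possibly by one flat piece. Put $\gamma=c/(3\Gamma_{d-1})$.

Every piece $[a,b)$ contains an index $p_*$ with

$$\varphi_{p_*}(u_a)\ge\gamma\,\sigma(a,b).\tag{3.1}$$

Indeed, if $\sigma(a,b-1)>c\sigma_{b-1}/2$, then $\sigma(a,b)\le3\sigma(a,b-1)/c$, and the induction hypothesis applies to the flat interval $[a,b-1)$. Otherwise $\varphi_{b-1}(u_a)\ge c\sigma_{b-1}/2\ge c\,\sigma(a,b)/3$.

Moreover, $\varphi_p(u_a)\ge-\sigma(a,b)$ for every $p$ in the piece. Consider the functions

$$\Phi=\varphi_{p_*}+\frac\gamma2\sum_{a\le p<b}\alpha_p\varphi_p,\qquad \alpha_p\ge0,\quad\sum\alpha_p\le1 .$$

Each has a gradient of norm at most $2$ lying within $2\eta_d$ of $V$, and satisfies

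$$\Phi(u_a)\ge\tfrac\gamma2\sigma(a,b),\qquad \Phi(u_q)\le0\ \ (q\ge b),\qquad\Phi(u_0)\le2\varphi^*.\tag{3.2}$$

Suppose that the piece is nonflat. Among the projections of its $v_p$ onto $V$ we can successively choose $d$ vectors, each at distance at least $\eta_{d-1}/2$ from the span of the preceding ones. Together with $0$ they span a simplex in the unit ball of volume at least $(\eta_{d-1}/2)^d/d!$. Hence the projections of the gradients $\nabla\Phi$ cover a closed ball in $V$ whose radius $\rho>0$ depends only on $d$ and $c$.

Fix a $\rho$-net in the ball of radius $2$ of $V$, with $\nu=\nu(d,c)$ points. For each nonflat piece choose $\Phi$ so that the projection of $\nabla\Phi$ is a point $w$ of the net. We call $w$ the *colour* of the piece. Thus $\|\nabla\Phi-w\|\le2\eta_d$.

Let $[a_1,b_1),\dots,[a_e,b_e)$ be the pieces of colour $w$, in their order, with functions $\Phi_1,\dots,\Phi_e$. Put $\Lambda_w=\sum_i\sigma(a_i,b_i)$. By (3.2), for $i<e$,

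$$(w\mid u_{a_i}-u_{a_{i+1}})\ge\tfrac\gamma2\sigma(a_i,b_i)-2\eta_d\,\sigma(a_i,a_{i+1}).$$

Summing, and using (3.2) for $\Phi_e$, we obtain

$$\tfrac\gamma2\Lambda_w-4\eta_d\Lambda\le\Phi_e(u_{a_1})\le2\varphi^*+2\sigma(0,a_1).$$

Consequently

$$\Lambda_w\le\frac4\gamma\big(\varphi^*+2\eta_d\Lambda+\sigma(0,a_1)\big).\tag{3.3}$$

Give the final flat piece a colour of its own. By (3.1), it also satisfies (3.3).

Order the colours by their first appearance. Then $\sigma(0,a_1)$ is at most the sum of $\Lambda_{w'}$ over the earlier colours $w'$. Applying (3.3) to one colour after another gives

$$\Lambda\le G(\varphi^*+2\eta_d\Lambda),\qquad G=(1+4/\gamma)^{\nu+1}.$$

It remains to take $\eta_d=\min(\eta_{d-1}/2,\,1/(4G))$ and $\Gamma_d=2G$. ∎

**Lemma 3.2.** *Let $f\in\mathcal F$, $M\ge1$ and $f(u_0)\ge\dots\ge f(u_m)$. Put $\delta_p=\operatorname{dist}(u_p,\operatorname{lev}(f(u_{p+1})))$. Suppose that the numbers $\sigma_p\ge\|u_{p+1}-u_p\|$, $0\le p<m$, satisfy*

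$$\sigma_p^2\le M(\sigma_{p-1}+\sigma_p)\,\delta_p\qquad(1\le p<m).\tag{3.4}$$

*Then, with $\Gamma'$ depending only on $n$ and $M$,*

$$\sum\sigma_p\le\Gamma'\big(\sigma_0+\operatorname{dist}(u_0,\operatorname{lev}(f(u_m)))\big).$$

Proof. Call $p\ge1$ *leading* if $\sigma_p>\sigma_{p-1}/2$. For such $p$, (3.4) gives $0<\sigma_p\le3M\delta_p$. The sum of $\sigma_q$ over $p$ and the nonleading indices directly following it is therefore at most $6M\delta_p$. The sum over the indices before the first leading one (over all indices, if none is leading) is at most $2\sigma_0$.

For leading $p$, let $\bar u_p$ be the projection of $u_p$ onto $\operatorname{lev}(f(u_{p+1}))$, and put

$$\varphi_p(x)=(u_p-\bar u_p\mid x-\bar u_p)/\delta_p.$$

Then $\varphi_p(u_p)=\delta_p$, and $\varphi_p\le0$ at all later points and on $K=\operatorname{lev}(f(u_m))$. In particular $\varphi_p\le\operatorname{dist}(\cdot,K)$.

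Apply Lemma 3.1, with $c=1/(6M)$ and the grouped sums, to the leading points followed by $u_m$. The first of these points lies within $2\sigma_0$ of $u_0$, and the assertion follows. ∎

## 4. LEMMA ON THE OSCILLATION

In this section $\{x_k\}$ is a relaxation sequence for $f\in\mathcal F$. For $k\le l$ put

$$\Delta(k,l)=f(x_k)-f(x_l),\qquad\delta(k,l)=\operatorname{dist}(x_k,\operatorname{lev}(f(x_l))).$$

From (2.2) with the Schwarz inequality, and from convexity, we have respectively

$$\sum_{k\le t<l}\|x_{t+1}-x_t\|\le\big((l-k)\Delta(k,l)/\beta\big)^{1/2},\tag{4.1}$$

$$\Delta(k,l)\le\|r_k\|\,\delta(k,l).\tag{4.2}$$

**Lemma 4.1.** *There are constants $c_1=c_1(n,L,\beta)$ and $c_2=c_2(n,L,\beta,s)$ with these properties.*

(a) *If $N_S(k,l)\ge\nu>0$, then $\|P_Sr_t\|\le c_1\nu^{-1}((l-k)\Delta(k,l))^{1/2}$ for some $t\in[k,l)$.*

(b) *If $[k,l)$ is a round consisting of at most $s<\infty$ runs, then $\|r_k\|\le c_2\Delta(k,l)^{1/2}$.*

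Proof. (a) Let $[k',l')$ be an $S$-round. For $i\in S$ choose $t$ in it with $i\in g_t$. Then $|r_{k',i}|\le|r_{t,i}|+L\|x_t-x_{k'}\|$. By (2.2) and (4.1),

$$\|P_Sr_{k'}\|\le c_1\big((l'-k')\Delta(k',l')\big)^{1/2},\qquad c_1=(1+L)(n/\beta)^{1/2}.$$

Sum over $N_S(k,l)$ disjoint $S$-rounds and use the Schwarz inequality.

(b) Write $\Delta=\Delta(k,l)$. Let $[k',l')$ be one of the runs, with group $g$ and length $T$. By (2.2), it contains an index $t$ with $\|P_gr_t\|^2\le\Delta/(\beta T)$. For $k'\le u\le l'$, the vector $x_u-x_t$ vanishes outside $g$ and has norm at most $(T\Delta/\beta)^{1/2}$. Thus (2.1) gives

$$\|r_u-r_t\|^2\le2L(1+1/\beta)\Delta ,$$

whatever the length of the run. It follows that $\|r_u-r_k\|\le2s(2L(1+1/\beta)\Delta)^{1/2}$ for all $u\in[k,l)$. Every $i\in Z$ belongs to some $g_u$ with $u\in[k,l)$, and then $|r_{u,i}|\le(\Delta/\beta)^{1/2}$. This proves (b). ∎

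The next lemma shows that frequent rounds of only $n-1$ coordinates already restrain the sequence.

**Lemma 4.2.** *Let $\theta>0$, and let $\tau$ be a positive integer. Suppose that, for every $j\in Z$, every subinterval of $[k,l)$ of length $\tau$ contains at least $\theta\tau$ disjoint $Z_j$-rounds. Then*

$$\max_{k\le t\le l}\|x_t-x_k\|\le c_3\big(\delta(k,l)+(\tau\Delta(k,l))^{1/2}\big),\qquad c_3=c_3(n,L,\beta,\theta).$$

Proof. All constants below depend only on $n,L,\beta,\theta$. Put

$$K=\operatorname{lev}(f(x_l)),\qquad\rho=(\tau\Delta(k,l)/\beta)^{1/2},\qquad w_p=k+p\tau.$$

Cut $[k,l)$ into *windows* $W_p=[w_p,w_{p+1})$ and a remainder shorter than $\tau$. By (4.1), the path has length at most $\rho$ over each window and over the remainder.

Put $q_p=c_1\theta^{-1}(\Delta(w_p,w_{p+1})/\tau)^{1/2}$. Call $W_p$ *regular* if it contains an index $t_p$ with $\|r_{t_p}\|\le(1+2\sqrt n)q_p$. Otherwise call it a *corner window*.

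*Regular windows.* Let $W_a,\dots,W_b$ be consecutive regular windows. For $a\le p<b$, the number $\sigma_p=(2\tau\Delta(t_p,t_{p+1})/\beta)^{1/2}$ bounds the length of the path from $t_p$ to $t_{p+1}$. For $a<p<b$ we have $W_p\subset[t_{p-1},t_{p+1})$, and therefore

$$\|r_{t_p}\|\le\mathrm{const}\,(\sigma_{p-1}+\sigma_p)/\tau .$$

Together with (4.2), this gives (3.4) for the points $x_{t_p}$. Since $\sigma_a\le\sqrt2\rho$, Lemma 3.2 yields

$$\sum_{w_a\le t<w_{b+1}}\|x_{t+1}-x_t\|\le\mathrm{const}\,\big(\rho+\operatorname{dist}(x_{w_a},K)\big).\tag{4.3}$$

*Corner windows.* Let $W_p$ be a corner window and $j\in Z$. By Lemma 4.1(a), there is $t\in W_p$ with $\|P_{Z_j}r_t\|\le q_p$. Hence $|r_{t,j}|>2\sqrt n\,q_p$. Let $\varepsilon_j$ be the sign of $r_{t,j}$, and call $(\varepsilon_1,\dots,\varepsilon_n)$ the *type* of the window.

If $f(v)\le f(x_{w_{p+1}})$, then $(r_t\mid v-x_t)\le0$, so $\varepsilon_j(v-x_t)_j\le\|v-x_t\|/(2\sqrt n)$. Consequently

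$$\varepsilon_j(v-x_{w_p})_j\le\frac{\|v-x_{w_p}\|}{2\sqrt n}+2\rho\qquad(j\in Z).\tag{4.4}$$

Let $u$ and $u'$ be the initial points of two corner windows of the same type, $u$ being the earlier one. Use (4.4) for the earlier window with $v=u'$. Use it for the later window with $v$ equal to the projection of $u$ onto $K$. The two inequalities give

$$|(u-u')_j|\le\frac{\|u-u'\|}{2\sqrt n}+2\rho+2\operatorname{dist}(u,K)\qquad(j\in Z),$$

whence

$$\|u-u'\|\le4\sqrt n\,\big(\rho+\operatorname{dist}(u,K)\big).\tag{4.5}$$

*Conclusion.* Put $R_t=\rho+\delta(k,l)+\|x_t-x_k\|$, so that $\rho+\operatorname{dist}(x_t,K)\le R_t$. Each of the following moves multiplies $R_t$ by at most a constant $A\ge1$:

1. crossing all or an initial part of one window, or of the remainder;
2. crossing all or an initial part of a string of regular windows, by (4.3);
3. jumping from the start of a corner window to the start of a later one of the same type, by (4.5).

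Any $t\in[k,l]$ can be reached from $k$ in at most $3\cdot2^n+2$ moves. Namely, on arriving at a corner window, jump to the last window of its type which starts no later than $t$, and cross that window. That type is not met again, and there are only $2^n$ types. Thus $R_t\le A^{3\cdot2^n+2}R_k$. ∎

## 5. SUFFICIENT CONDITION FOR THE CONVERGENCE

**Theorem 5.1.** *An ordering which satisfies $(C_s)$ for some finite $s$ is convergent.*

*If the ordering is dense, then it is convergent, and every relaxation sequence for $f\in\mathcal F$ also satisfies*

$$\sum_k\|x_{k+1}-x_k\|<\infty,\qquad f(x_k)-\min f=o(1/k).\tag{5.1}$$

Proof. We may suppose that $N^{(s)}(l)\to\infty$. Indeed, if $N^{(s)}$ is bounded, then by (2.3) every interval of a certain fixed length contains a $Z_j$-round for every $j$. Such an interval is a round, and it suffices to increase $s$.

For $p\ge1$, let $l_p$ be the least $l$ with $N^{(s)}(l)=2^p$. The interval $[l_p,l_{p+1})$ contains at least $2^p-1\ge2^{p-1}$ disjoint rounds of at most $s$ runs each. By Lemma 4.1(b), it contains an index $t_p$ with

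$$\|r_{t_p}\|^2\le c_2^2\,2^{1-p}\Delta(l_p,l_{p+1}).\tag{5.2}$$

Put

$$\rho_p=(2^p\Delta(t_p,t_{p+1}))^{1/2},\qquad\delta_p=\delta(t_p,t_{p+1}).$$

For $p\ge2$ we have $\Delta(l_p,l_{p+1})\le\Delta(t_{p-1},t_{p+1})$. Hence $\|r_{t_p}\|\le c_22^{1-p}(\rho_{p-1}+\rho_p)$, and (4.2) gives

$$\rho_p^2\le2c_2(\rho_{p-1}+\rho_p)\delta_p.\tag{5.3}$$

Since $t_{p+1}<l_{p+2}$, we have $N^{(s)}(t_{p+1})+1\le2^{p+2}$. By (2.3), Lemma 4.2 therefore applies to $[t_p,t_{p+1})$ with $\tau=2^{p+3}C$ and $\theta=1/(2C)$. It gives

$$\max_{t_p\le t\le t_{p+1}}\|x_t-x_{t_p}\|\le\sigma_p:=c_4(\delta_p+\rho_p),\tag{5.4}$$

where $c_4$ does not depend on $p$. From (5.3) we obtain

$$\sigma_p^2\le2c_4(1+2c_2)(\sigma_{p-1}+\sigma_p)\delta_p\qquad(p\ge2).$$

Apply Lemma 3.2 to $x_{t_1},\dots,x_{t_m}$ and let $m\to\infty$. Since every level set concerned contains a fixed minimizer $\hat x$,

$$\sum_{p\ge1}\sigma_p\le\Gamma'(\sigma_1+\|x_{t_1}-\hat x\|)<\infty .$$

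By (5.4), $\{x_k\}$ is a Cauchy sequence. By (5.2), the gradient vanishes at its limit, which is therefore a minimizer.

Now let the ordering be dense, and take $s$ from Lemma 2.1. Then $t_{p+1}\le2^{p+3}s$. By (4.1), the path from $t_p$ to $t_{p+1}$ has length at most $(8s/\beta)^{1/2}\rho_p$, and these numbers are summable. Finally, for $t_p\le k<t_{p+1}$,

$$k\,(f(x_k)-\min f)\le2^{p+3}s\sum_{q\ge p}2^{-q}\rho_q^2\le8s\sum_{q\ge p}\rho_q^2\to0 .\qquad∎$$

## 6. LEMMA ON THE EXCURSION

For the converse results we use the simplest method,

$$x_{k+1}=x_k-P_{g_k}\nabla F(x_k).\tag{6.1}$$

For a fixed $x_0$ we denote its iterates by $x_k(F)$. Let $F$ be convex with $\|\nabla^2F\|\le1$ everywhere. Then (2.2) holds with $\beta=1/2$, and induction on $k$ gives

$$\|x_k(F+\phi)-x_k(F)\|\le2^k\sup\|\nabla\phi\|.\tag{6.2}$$

Further, suppose that $\partial_iF$ vanishes at the point obtained from $x$ by replacing $x_i$ with $\min(x_i,c)$. Then the bound on the Hessian gives

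$$x_i-\partial_iF(x)\ge\min(x_i,c).\tag{6.3}$$

Fix a convex $C^\infty$ function $h$ of one variable which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $h',h''\le1$. We call a function on $E^n$ *$\varepsilon$-small* if it is nonnegative, convex and $C^\infty$, and its gradient and Hessian have norm at most $\varepsilon$ everywhere.

We shall need a smoothed maximum. Let $a_1,\dots,a_q$, $q\le2n$, be affine functions with gradients of norm at most $1$. Let $\xi_1,\dots,\xi_q$ be independent random variables with a fixed $C^\infty$ density supported in $[0,1]$. For $\lambda,\mu>0$ put

$$\phi(x)=\lambda\,\mathbb E\max\big(0,\ a_1(x)-\mu\xi_1,\ \dots,\ a_q(x)-\mu\xi_q\big).\tag{6.4}$$

This function is nonnegative, convex and $C^\infty$, and it vanishes where all $a_i\le0$. Also $\|\nabla\phi\|\le\lambda$ and $\|\nabla^2\phi\|\le c_0\lambda/\mu$, with $c_0=c_0(n)$. Its gradient is $\lambda\sum\pi_i(x)\nabla a_i$, where $\pi_i(x)$ is the probability that the term with $a_i$ gives the maximum.

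We call $a_i$ *active* at $x$ if $\pi_i(x)>0$. The following two facts are immediate.

(i) If $a_i$ is active at $x$, then $a_i(x)>0$ and $a_i(x)\ge\max_m a_m(x)-\mu$.

(ii) If $\max_m a_m(x)>\mu$, then $\sum\pi_i(x)=1$.

**Lemma 6.1.** *Let $\emptyset\ne S\subset Z$, let $c$ be real and $\mu>0$. Suppose that a sequence (6.1) satisfies, for $i\in S$ and $k\le t<l$,*

$$x_{t+1,i}\ge\min(x_{t,i},c)-\mu,$$

*and that the term $-\mu$ can be omitted whenever $x_{t,i}<\max_{m\in S}x_{t,m}-2\mu$. Then the numbers $m_t=\min(c,\min_{i\in S}x_{t,i})$ satisfy*

$$m_t\ge m_k-3\mu\,(N_S(k,l)+1)\qquad(k\le t\le l).$$

Proof. From left to right, cut $[k,l)$ into shortest $S$-rounds and a remainder. There are at most $N_S(k,l)+1$ pieces. Consider a piece starting at $u$. Before each of its steps, some coordinate of $S$ has not yet been changed in this piece, so the maximum over $S$ is at least $m_u$. The term $-\mu$ can therefore occur only for a coordinate which is at least $m_u-2\mu$. Hence all coordinates in $S$ remain at least $m_u-3\mu$ to the end of the piece. ∎

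**Lemma 6.2.** *If $(C_\infty)$ fails, then there is $j\in Z$ such that, for every $k_0$, the quotient $A/B$ of the numbers*

$$A=N_{\{j\}}(k,l),\qquad B=N_{Z_j}(k,l)+N(l)+1\tag{6.5}$$

*is unbounded over the intervals $[k,l)$ with $k\ge k_0$.*

Proof. Replacing $k$ by $\max(k,k_0)$ lowers $A$ by at most $k_0$ and does not increase $B$. So it suffices to treat $k_0=0$.

Suppose that $A\le CB$ for all $j,k,l$. In a given interval, some index $i$ occurs at least $(l-k)/n$ times. Hence

$$l-k\le nC\big(N_{Z_i}(k,l)+N(l)+1\big).$$

For $j\ne i$ we have $N_{Z_i}(k,l)\le N_{\{j\}}(k,l)\le C(N_{Z_j}(k,l)+N(l)+1)$. Thus $(C_\infty)$ holds with the constant $nC(C+1)$, a contradiction. ∎

For the rest of this section suppose that $(C_\infty)$ fails, and fix this $j$. Write $x=(y,z)$, where $y$ is the $j$-th coordinate and $z=(z_i)_{i\in Z_j}$.

Let $I$ be an open real interval and $y^0\in I$. We say that $F$ *rests at $y^0$ over $I$* if there are $\kappa>0$, an open real interval $J$ and $c\in J$ such that

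$$F(y,z)=\kappa\sum_i h(z_i-c)\ \text{ on } I\times J^{n-1},\qquad x_k(F)\to(y^0,c,\dots,c).$$

**Lemma 6.3.** *Let a convex $C^\infty$ function $F$ rest at $y^0$ over $I$. Let $y^1\in I$, $0<\varepsilon<|y^1-y^0|/2$ and $\|\nabla^2F\|\le1-\varepsilon$. Put $\tilde I=I\cap(-\infty,y^0-\varepsilon)$ if $y^1<y^0$, and $\tilde I=I\cap(y^0+\varepsilon,\infty)$ otherwise.*

*Then there is an $\varepsilon$-small function $\chi$ such that $F+\chi$ rests over $\tilde I$ at a number $\tilde y$ with $|\tilde y-y^1|<\varepsilon$.*

Proof. The perturbation will hold the iterates in a corner until one of the intervals of Lemma 6.2 begins, and will then let $y$ slide.

After a translation and possibly a reflection of $y$, we have $y^0=c=0$ and $y^1=-D<0$. Let $\gamma>0$ be sufficiently small in terms of $D,\varepsilon,I,J$. Put $e=\gamma D$ and $\eta=\gamma^2$, so that $\eta/e$ is as small as we please. In particular we require $4e<\varepsilon$, $5\gamma<\varepsilon$ and

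$$U=[-D-2\gamma,\,2\eta]\times[-10e,\,2\eta]^{n-1}\subset I\times J^{n-1}.$$

Choose $k_0$ with $\|x_{k_0}(F)\|\le\eta/2$. For an interval $[k,l)$ with $k\ge k_0$, take $A,B$ from (6.5) and put

$$\mu=\eta/B,\qquad\lambda=2D/(\gamma A).$$

For a parameter $\zeta\in[-4e,\eta]$, let $\phi$ be the function (6.4) formed from

$$a_j=y-\zeta,\qquad a_i=z_i-\zeta,\qquad b_i=\tfrac12(z_i-\zeta)+\gamma(y+D)\qquad(i\in Z_j).$$

We have $\mu\le\eta$ and $\lambda/\mu=2DB/(\gamma^3A)$. By Lemma 6.2 we can thus fix $[k,l)$ so that $\lambda\le\mu$, $2^{k_0}\lambda\le\eta/2$, and $\phi$ is $\varepsilon/2$-small for every $\zeta$. Write $x_t=(y_t,z_t)=x_t(F+\phi)$. By (6.2), $\|x_{k_0}\|\le\eta$.

*Step 1: confinement.* On $U$, all partial derivatives of $F+\phi$ are nonnegative. If $b_i$ is active, then (i) gives

$$\gamma(y+D)=\tfrac12b_i+\tfrac12(b_i-a_i)>-\mu/2.$$

If $a_j$ is active, then $y>-4e$. Hence $\partial_y(F+\phi)=0$ at the points of $U$ with $y\le-D-\gamma$.

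At the points of $U$ with $z_i\le-7e$, both $a_i$ and $b_i$ are negative, so $\partial_i(F+\phi)=0$ there. By (6.3) and induction, all coordinates are nonincreasing for $t\ge k_0$, and

$$-D-\gamma\le y_t\le\eta,\qquad-7e\le z_{t,i}\le\eta.\tag{6.6}$$

We also note, for the use of Lemma 6.1, that $x_i-\partial_iF(x)\ge\min(x_i,0)$ on $U$ and $0\le\partial_i\phi\le\mu$, for all $i\in Z$.

*Step 2: choice of $\zeta$.* First let $\zeta=-4e$. As long as all coordinates lie in $[-4\eta,\eta]$, we have $a_i-b_i\ge e-3\eta>\mu$, so no $b_i$ is active. By (i), $\phi$ then moves only coordinates which are within $\mu$ of the largest one. Lemma 6.1, with $S=Z$ and $c=0$, shows inductively that for $k_0\le t\le k$ all coordinates are at least $-\eta-3\mu B=-4\eta$. Thus $\max_iz_{k,i}>\zeta$.

For $\zeta=\eta$, (6.6) gives $\max_iz_{k,i}\le\zeta$. Since $x_k$ depends continuously on $\zeta$, we can fix $\zeta$ so that

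$$\max_iz_{k,i}=\zeta.\tag{6.7}$$

*Step 3: the slide.* By (i), $\partial_i\phi>0$ for $i\in Z_j$ only if $z_i\ge\max_mz_m-2\mu$. For $k_0\le t\le k$ this maximum is at least $\zeta$. Therefore

$$z_{k,i}\ge\min(-\eta,\ \zeta-3\mu)\ge\zeta-3\eta .$$

Lemma 6.1, with $S=Z_j$ and $c=0$, together with (6.7) now gives

$$\zeta-6\eta\le z_{t,i}\le\zeta\qquad(k\le t\le l).$$

Suppose that $y_l>-D+4\gamma$. Then, for $k\le t<l$ and $i\in Z_j$, we have $b_i(x_t)>\eta\ge\mu$ and $a_i(x_t)\le0$. By (i) and (ii), the weights of $a_j$ and the $b_i$ add up to $1$, so $\partial_y\phi(x_t)\ge\lambda\gamma=2D/A$. The coordinate $y$ is corrected $A$ times in $[k,l)$. Hence $y_l\le\eta-2D$, a contradiction. We conclude that

$$-D-\gamma\le y_l\le-D+4\gamma .$$

*Step 4: the new rest.* Put $\psi=\tilde\kappa\sum_ih(z_i+9e)$ and $\chi=\phi+\psi$. Take $\tilde\kappa>0$ so small that $\psi$ is $\varepsilon/2$-small and, by (6.2), $\|x_l(F+\chi)-x_l\|\le\eta$.

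As in Step 1, the coordinates of $x_t(F+\chi)$ are nonincreasing for $t\ge l$, and they satisfy

$$-D-2\gamma\le y\le-D+5\gamma,\qquad-9e\le z_i\le2\eta .$$

So this sequence has a limit $(\tilde y,\tilde z)$. Every coordinate is corrected infinitely often, so the gradient vanishes at the limit. This forces $\tilde z_i=-9e$.

On $\tilde I\times(-10e,-8e)^{n-1}$ both $F$ and $\phi$ vanish, so $F+\chi=\psi$ there. Finally, $|\tilde y+D|<\varepsilon$ and $\tilde y\in\tilde I$. ∎

## 7. NECESSARY CONDITIONS

In both theorems of this section $L\in(0,1]$ is arbitrary. The unit step in (6.1) may therefore be any prescribed fraction of $1/L$.

**Theorem 7.1.** *If an ordering violates $(C_\infty)$, then there are a convex $C^2$ function $f$, with compact level sets and $\|\nabla^2f\|\le L$, and a point $x_0$, such that the sequence $x_k(f)$ does not converge.*

Proof. In the coordinates of section 6, take $x_0=(2,0,\dots,0)$ and

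$$F_0=\frac L4\Big(h(y-3)+h(-y-3)+\sum_i\big(h(z_i)+h(-z_i-1)\big)\Big).$$

This function has compact level sets and Hessian of norm at most $L/4$, and it rests at $2$ over $(-3,3)$.

Suppose that $F_p$ rests at $y^{(p)}$ over $I_p\supset[-1,1]$, where $(-1)^py^{(p)}>1$. Choose $k_p$, larger than the indices chosen before, such that $(-1)^py_{k_p}(F_p)>1$. Choose a target $y'\in I_p$ with $(-1)^{p+1}y'>1$.

Apply Lemma 6.3 with this target and a sufficiently small $\varepsilon_p\le L\,2^{-p-2-k_p}$. We obtain $F_{p+1}=F_p+\chi_p$, resting at $y^{(p+1)}$ over $I_{p+1}\supset[-1,1]$, with $(-1)^{p+1}y^{(p+1)}>1$.

The function $F_{p+1}$ vanishes at the limit of its iterates, and hence so do all its summands. Thus every $\chi_p$ vanishes somewhere in the compact set $\{F_0=0\}$. The series $f=F_0+\sum\chi_p$ therefore converges locally uniformly, together with its first two derivatives. Its sum is convex, $f\ge F_0$, and $\|\nabla^2f\|\le L$. By (6.2),

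$$\|x_{k_p}(f)-x_{k_p}(F_p)\|\le2^{k_p}\sum_{q\ge p}\varepsilon_q\le\tfrac12 .$$

Consequently $(-1)^py_{k_p}(f)>1/2$ for every $p$. ∎

**Theorem 7.2.** *If an ordering is not dense, then there are a convex $C^2$ function $f$, with compact level sets and $\|\nabla^2f\|\le L$, and a point $x_0$, such that $k\,(f(x_k(f))-\min f)$ is unbounded.*

Proof. Choose $l_1<l_2<\dots$ such that $B_p=N(l_p)+1\le16^{-p}l_p$. Put

$$\mu_p=2^{-p}/(8B_p),\qquad\lambda_p=\alpha2^{-p}\mu_p,\qquad\alpha=\min(1,L/(2c_0)).$$

Let $\phi_p$ be the function (6.4) formed with $\lambda_p,\mu_p$ from $a_i=x_i-2^{-p}$, $i\in Z$. Take

$$f=\sum_{p\ge1}\phi_p+\frac L2\sum_ih(-x_i),\qquad x_0=(1,\dots,1).$$

Then $f$ has the stated properties, and $\min f=f(0)=0$.

Fix $p$ and put $c=2^{1-p}$. By (6.3), the terms $\phi_q$ with $q<p$ together cannot push a coordinate $x_i$ below $\min(x_i,c)$. The terms with $q\ge p$ together lower it by at most $\mu_p$, and only if it is within $\mu_p$ of the largest coordinate. The last sum in $f$ never lowers a coordinate.

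By Lemma 6.1, all coordinates of $x_{l_p}$ are at least $c-3\mu_pB_p=\frac{13}{8}2^{-p}$. Hence

$$l_p\,f(x_{l_p})\ge l_p\lambda_p\big(\tfrac58 2^{-p}-\mu_p\big)\ge\frac{\alpha\,8^{-p}\,l_p}{16B_p}\ge\frac{\alpha\,2^p}{16}.\qquad∎$$

## 8. BLOCK AND POINT RELAXATION METHODS

**Theorem 8.1.** *Suppose that there are indices $i\ne j$ such that every $g_k$ containing $i$ also contains $j$. This holds, in particular, if the $g_k$ are unions of blocks of a fixed partition of $Z$ in which some block has at least two elements. Then the ordering is convergent if and only if*

$$\liminf_{l\to\infty}N(l)/l>0 .$$

Proof. Sufficiency is contained in Theorem 5.1. A convergent ordering satisfies $(C_\infty)$ by Theorem 7.1. Here every $Z_j$-round is a round, so (2.3) with $k=0$ reads $l\le C(2N(l)+1)$. ∎

Theorems 5.1 and 7.2 immediately give

**Theorem 8.2.** *For an arbitrary ordering the following statements are equivalent.*

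(a) *The ordering is dense.*

(b) *Every relaxation sequence for every $f\in\mathcal F$ satisfies (5.1).*

(c) *Every relaxation sequence for every $f\in\mathcal F$ satisfies $f(x_k)-\min f=O(1/k)$.*

**Theorem 8.3.** *Suppose that $n\le3$, or that the ordering is a succession of rounds consisting of at most $s<\infty$ runs each. Then it is convergent if and only if it satisfies $(C_\infty)$, that is, if and only if there is $C$ such that*

$$l-k\le C\big(N_{Z_j}(k,l)+N(l)+1\big)\qquad\text{for all } j\in Z,\ 0\le k\le l .$$

Proof. By Theorems 5.1 and 7.1, it suffices to show that $N=N^{(s')}$ for some finite $s'$. Every round contains a minimal one, so we need only bound the number of runs in a minimal round.

In the second case, a minimal round meets at most two of the given rounds, and thus has at most $2s$ runs.

Let $n\le3$. In a minimal round of length at least two, the first group contains an index which occurs nowhere else in the round. The last group contains another such index. At most one index remains for the intermediate groups, so there are at most three runs. ∎

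**Remark 8.1.** Let $n\ge3$. In the $p$-th cycle, correct the single coordinates $1,\dots,n$ in turn, each $m_p\ge1$ times in succession. Every $Z_j$-round contains a change of the group, so the first $p$ cycles contain at most $np$ disjoint ones. By Theorems 5.1 and 7.1, the ordering is convergent exactly when

$$m_1+\dots+m_p=O(p).$$

For $m_p=\lceil\log(p+1)\rceil$ it is not convergent, although every coordinate has limiting frequency $1/n$.

**Remark 8.2.** In the $p$-th cycle use instead the groups $Z_1,\dots,Z_n$ in turn, each $m_p\ge1$ times. This ordering is convergent exactly when

$$m_p=O(p).$$

Indeed, if $l$ lies in the $p$-th cycle or at its end, then $p-1\le N(l)\le np$. Applying (2.3) with $j=2$ to the run of $Z_1$ gives necessity. The estimate $N_{Z_j}(k,l)\ge(l-k)/n-2\max_{q\le p}m_q$ gives sufficiency.

So the hypothesis on $i,j$ in Theorem 8.1 cannot be dropped. For single coordinates repeated $m_p=\lceil p^a\rceil$ times, $a\ge0$, the ordering is convergent in the plane exactly when $a\le1$. In every higher dimension it is convergent only when $a=0$.

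**Remark 8.3.** An ordering which is cyclic on the intervals $[4^p,2\cdot4^p)$, and arbitrary elsewhere, is dense.

So is almost every realization of a stationary ergodic sequence $\{g_k\}$ in which every index has positive probability. Indeed, for some $s$ the interval $[0,s)$ is a round with positive probability, and by Birkhoff's theorem such intervals $[k,k+s)$ occur with positive density. One such realization is convergent simultaneously for all $f\in\mathcal F$ and all initial points.

**Remark 8.4.** For $n\ge4$, we have not decided whether an ordering can be convergent if it satisfies $(C_\infty)$ but no $(C_s)$ with finite $s$. The examples of section 7 use gradient steps, and the diagonal blocks of their Hessians may be singular. Necessity is not asserted for the narrower class of functions whose Hessian blocks are uniformly positive definite.

## Summary

The paper studies relaxation methods with uniform sufficient decrease for convex functions on $E^n$ which have a Lipschitz gradient and a minimizer. For block methods in which some block has at least two coordinates, an ordering guarantees convergence of the iterates if and only if its complete rounds have positive lower density. For all orderings, this density condition characterizes the guaranteed error $O(1/k)$ in the function values. For orderings without tied coordinates, a different exact criterion of convergence is proved when $n\le3$ or when the group changes boundedly often in each round. In the remaining case a necessary condition and a sufficient condition are given.
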